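\documentclass{elsarticle}

\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{frontmatter}

\title{Average sampling of band-limited processes: a short proof for oversampling and a correction at the Nyquist rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorems of Fa\"y and Kang on recovering a wide sense stationary band-limited process from local averages. We give a short self-contained proof of their oversampling theorem with an explicitly constructed frame. It allows any spectral measure on the band and also gives almost sure convergence. The frame cannot be chosen arbitrarily. We then show that their theorems at the Nyquist rate are false as stated. For averages over $[n-a,n+b]$ with $a+b<1/2$, we prove both conclusions under an added integrability condition at the band edges, whose critical exponent cannot be lowered.
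\end{abstract}

\begin{keyword}
average sampling \sep stationary process \sep Kadec's expansion
\MSC[2010] 42C15 \sep 94A20 \sep 60G10
\end{keyword}

\end{frontmatter}

\section{Introduction}

By the Whittaker-Shannon-Kotel'nikov (WSK) theorem, every $f$ in the Paley-Wiener space $PW_{\pi\omega}$ satisfies
\begin{equation*}
 f(t)=\sum_{n\in\mathbb Z}f(n/\omega)\sinc(\omega t-n),\qquad \sinc t:=\frac{\sin\pi t}{\pi t}.
\end{equation*}
Versions for stationary processes go back to Balakrishnan \cite{Bal}, Lloyd \cite{Llo} and Belyaev \cite{Bel}. Irregularly spaced point samples of such processes were studied by Houdr\'e \cite{Hou} and by Boche and M\"onich \cite{BM}.

In average sampling, point values are replaced by integrals $\langle f,u_n\rangle$. Let $t_n\to\pm\infty$ as $n\to\pm\infty$, and suppose that
\begin{equation}\label{condu}
 0<t_{n+1}-t_n\le\delta,\quad \supp u_n\subset[t_n-\tfrac\delta2,t_n+\tfrac\delta2],\quad u_n\ge0,\quad \int u_n=1 .
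\end{equation}
For $\delta<1/(\sqrt2\pi\omega)$, Gr\"ochenig \cite{Gro} recovered $f$ from these averages by an iteration, which leads to an expansion
\begin{equation}\label{det}
 f=\sum_{n\in\mathbb Z}\langle f,u_n\rangle r_n\quad\text{in }L^2(\mathbb R),\qquad f\in PW_{\pi\omega}.
\end{equation}
See \cite{SZ,Sun,KK} for later deterministic results. Song et al.\ \cite{Song} transferred \eqref{det} to band-limited stationary processes, assuming that $\{t_n\}$ is relatively separated and that the covariance $R_X$ decays sufficiently fast. They obtained the average sampling expansion (ASE)
\begin{equation}\label{ase}
 X(t)=\sum_{n\in\mathbb Z}\langle X,u_n\rangle r_n(t).
\end{equation}

Fa\"y and Kang \cite[Theorem 3.1]{FK} state that both assumptions can be dropped: if $\delta<1/(\sqrt2\pi\omega)$, then \eqref{ase} converges in mean square, uniformly on compact sets, with $\{r_n\}$ a frame satisfying \eqref{det}. For $\omega=1$ they also consider averages at the Nyquist rate,
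\begin{equation}\label{condv}
 \supp v_n\subset[n-a,n+b],\quad 0\le v_n\in L^2(\mathbb R),\quad \int v_n=1,
\end{equation}
where $a,b\ge0$ and $a+b>0$. Their Theorems 4.2 and 4.3 assert that if
\begin{equation}\label{condFK}
 \sqrt{\max\{a,b\}(a+b)}<1/\pi,
\end{equation}
then the corresponding ASE holds in mean square and for almost all sample functions. All three proofs rest on cited deterministic theorems and on a double series for the mean square error. Convergence of the square partial sums of that series is inferred from convergence of an iterated sum. This step is not valid, and it affects the statements.

In this paper we prove the following.
\begin{itemize}
\item The oversampling theorem holds in the larger range $\delta<1/(4\omega)$, for every band-limited stationary process, in mean square and almost surely, with one frame that we construct (Theorem \ref{over}). If it is read as a claim about \emph{every} frame satisfying \eqref{det}, it is false (Proposition \ref{badframe}).
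\item The two Nyquist rate theorems are false as stated, even when $R_X\in PW_\pi$. Under \eqref{condFK} the averages need not determine the process at all (Proposition \ref{counter}).
\item Both conclusions hold if $a+b<1/2$, which is weaker than \eqref{condFK}, provided that the spectral measure satisfies $\int(\pi-|\lambda|)^{-\beta}dF(\lambda)<\infty$ for some $\beta>2(a+b)$ (Theorem \ref{nyq}). This hypothesis is not in \cite{FK}. No exponent $\beta<2(a+b)$ suffices.
\end{itemize}

The simplification in Theorem \ref{over} comes from choosing the frame so that $\sum_n|r_n(t)|<\infty$. The averages of $X$ have bounded second moments, so both kinds of convergence then follow from the triangle inequality. One Fourier series and one Neumann series produce the frame. No covariance double series appears, and no deterministic average sampling theorem is quoted.

Several ingredients are classical. Lemma \ref{kadec} is the expansion behind Kadec's $1/4$-theorem \cite{Kad,You}, written as a sampling formula. Kadec-type conditions for averages appear in the work of Sun and Zhou \cite{SZ}, and well-localized reconstruction functions in that of Q.~Sun \cite{Sun}. Proposition \ref{counter} adapts the standard example showing that $1/4$ is sharp \cite{Lev,You}; its $L^p$ counterpart is due to Lyubarskii and Seip \cite{LS}. Lemma \ref{decay} uses product estimates of Levinson's type \cite{Lev}, and the cutoff in Theorem \ref{nyq} follows the idea of Riemann's localization principle.

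Section \ref{notation} fixes notation. Section \ref{secover} treats oversampling and Section \ref{secnyq} the Nyquist rate. Section \ref{secerr} bounds the truncation error for arbitrary dual frames when the spectral density is bounded.

\section{Notations and definitions}\label{notation}

We put $\hat f(\xi):=\int f(t)e^{-it\xi}dt$ and write $\langle f,g\rangle:=\int f\bar g$ and $\|f\|:=\langle f,f\rangle^{1/2}$. The space $PW_{\pi\omega}$ consists of the continuous $f\in L^2(\mathbb R)$ with $\supp\hat f\subset[-\pi\omega,\pi\omega]$. By the Paley-Wiener theorem, these are the entire functions of exponential type at most $\pi\omega$ that are square integrable on $\mathbb R$. For each real $x$, the map $f\mapsto\{f(n+x)\}_n$ is unitary from $PW_\pi$ onto $\ell^2(\mathbb Z)$.

A sequence $\{r_n\}$ in $PW_{\pi\omega}$ is a frame if $A\|f\|^2\le\sum_n|\langle f,r_n\rangle|^2\le B\|f\|^2$ on that space for some $A,B>0$. Zero elements are allowed. For a frame, $\sum_n\gamma_nr_n$ converges in norm whenever $\gamma\in\ell^2$. A Riesz basis is the image of an orthonormal basis under an isomorphism, and is in particular a frame.

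For a function $f$ and a random variable $Z$ we set
\[
 |f|_T:=\sup_{|t|\le T}|f(t)|,\qquad \|Z\|_E:=(E|Z|^2)^{1/2}.
\]
Series over $\mathbb Z$ are limits of the sums over $|n|\le N$. The letters $c,C$ denote positive constants that may change from line to line.

A centered wide sense stationary process is band-limited to $[-\pi\omega,\pi\omega]$ if
\[
 X(t)=\int_{[-\pi\omega,\pi\omega]}e^{it\lambda}dy(\lambda),
\]
where $y$ has orthogonal increments and the spectral measure $dF=E|dy|^2$ is finite. Its covariance is $R_X(t)=\int e^{it\lambda}dF(\lambda)$. The condition $R_X\in PW_{\pi\omega}$, which \cite{FK} also uses as a definition, is more restrictive: it means that $F$ has a square integrable density. Our theorems use the wider definition, and our counterexamples to \cite{FK} satisfy both.

We always take the version $X(t)=\sum_{m\ge0}\frac{t^m}{m!}\int(i\lambda)^mdy(\lambda)$. Summing the norms of the terms shows that almost all sample functions are entire and that
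\begin{equation}\label{sup}
 \big\||X|_T\big\|_E\le e^{\pi\omega T}R_X(0)^{1/2}.
\end{equation}
We also use the standard identity
\begin{equation}\label{fubini}
 \int X(x)g(x)\,dx=\int\hat g(-\lambda)\,dy(\lambda)\quad\text{a.s.},\qquad g\in L^1(\mathbb R).
\end{equation}

Finally, let $w(\lambda):=2\cos(\lambda/2)$, which is comparable to $\pi-|\lambda|$ on $(-\pi,\pi)$. For $0<\kappa<1$, let $X^\kappa$ be the real centered stationary Gaussian process with spectral density $w^{-\kappa}$ on $(-\pi,\pi)$. Its covariance lies in $PW_\pi$ exactly when $\kappa<1/2$.

\section{Oversampled local averages}\label{secover}

For $j\in\mathbb Z$ define
\begin{equation}\label{cj}
 c_j(t):=\frac{\sinc(t-j/2)+(-1)^j\sinc(t+j/2)}2=\frac{t\sin\pi(j/2-t)}{\pi(j^2/4-t^2)} .
\end{equation}
Then $c_0(0)=1$ and $c_j(0)=0$ for $j\ne0$. The second expression gives $\sum_j|c_j|_T<\infty$ for every $T$. By the first, the numbers $\langle f,c_j\rangle$, for $f\in PW_\pi$, are the samples of the even part of $f$ on $\mathbb Z$ and of the odd part on $\mathbb Z+\frac12$. Hence $\sum_j|\langle f,c_j\rangle|^2=\|f\|^2$, and $\{c_j\}$ is a frame of $PW_\pi$.

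\begin{lemma}\label{kadec}
If $f\in PW_\pi$, or $f(t)=e^{it\lambda}$ with $|\lambda|\le\pi$, then
\begin{equation}\label{half}
 f(x+t)=\sum_{j\in\mathbb Z}c_j(t)f(x+j/2),\qquad x,t\in\mathbb R.
\end{equation}
For $0<\delta<1/4$, the numbers $p_j:=|c_j-c_j(0)|_\delta$ satisfy
\begin{equation}\label{q}
 q:=\sum_{j\in\mathbb Z}p_j=1-\cos\pi\delta+\sin\pi\delta<1 .
\end{equation}
\end{lemma}

\begin{proof}
Extend $\lambda\mapsto e^{it\lambda}$ from $[-\pi,\pi]$ to $[-\pi,3\pi]$ by reflection about $\pi$. This gives a continuous $4\pi$-periodic function, whose Fourier coefficient at $e^{ij\lambda/2}$ is
\[
 \frac1{4\pi}\int_{-\pi}^{\pi}e^{it\lambda}\big(e^{-ij\lambda/2}+(-1)^je^{ij\lambda/2}\big)d\lambda=c_j(t).
\]
These coefficients are summable, so $e^{it\lambda}=\sum_jc_j(t)e^{ij\lambda/2}$ uniformly for $|\lambda|\le\pi$. This proves \eqref{half} for exponentials, and Fourier inversion gives it for $PW_\pi$.

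The function $|c_j(t)-c_j(0)|$ is even. On $[0,1/4]$ it equals
\[
 1-\sinc t,\qquad \frac{t\cos\pi t}{\pi(j^2/4-t^2)},\qquad \frac{t\sin\pi t}{\pi(j^2/4-t^2)}
\]
for $j=0$, odd $j$ and even $j\neq0$, respectively. All three increase there, so $p_j=|c_j(\delta)-c_j(0)|$. By \eqref{cj}, the sign of $c_j(\delta)-c_j(0)$ is $g(j/2)$, where $g(t):=\sin\pi t-\cos\pi t$. Applying \eqref{half} to $g$ gives $\sum_jp_j=g(\delta)-g(0)$, which is \eqref{q}.
\end{proof}

Since $\sqrt2\pi>4$, the next theorem covers the whole range of \cite[Theorem 3.1]{FK}.

\begin{theorem}\label{over}
Assume \eqref{condu} with $\delta<1/(4\omega)$. There is a frame $\{r_n\}$ of $PW_{\pi\omega}$ satisfying \eqref{det} such that \eqref{ase} holds for every wide sense stationary process $X$ band-limited to $[-\pi\omega,\pi\omega]$. The series converges in mean square, uniformly on compact sets. For almost all sample functions it converges absolutely and uniformly on compact sets.
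\end{theorem}

\begin{proof}
Rescale so that $\omega=1$. For each $k\in\mathbb Z$ choose $n(k)$ with $|t_{n(k)}-k/2|\le\delta/2$. These indices are distinct, and $u_{n(k)}$ is supported within distance $\delta$ of $k/2$. For $f$ as in Lemma \ref{kadec}, averaging \eqref{half} gives
\[
 \langle f,u_{n(k)}\rangle=\sum_jM_{kj}f(j/2),\qquad M_{kj}:=\int c_{j-k}(t)\,u_{n(k)}(k/2+t)\,dt .
\]
Since $|(I-M)_{kj}|\le p_{j-k}$, the absolute row and column sums of $I-M$ are at most $q<1$. Those of $L:=\sum_{m\ge0}(I-M)^m$ are therefore at most $1/(1-q)$. Thus $L$ inverts $M$ on $\ell^\infty$ and, by Schur's test, on $\ell^2$.

Put $r_{n(k)}:=\sum_jL_{jk}c_j$, and $r_n:=0$ for all other $n$. Then
\begin{equation}\label{l1}
 \sum_n|r_n|_T\le\frac1{1-q}\sum_j|c_j|_T<\infty ,
\end{equation}
and, all sums being absolutely convergent,
\begin{equation}\label{expand}
 f(t)=\sum_jc_j(t)f(j/2)=\sum_{j,k}c_j(t)L_{jk}\langle f,u_{n(k)}\rangle=\sum_n\langle f,u_n\rangle r_n(t).
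\end{equation}
For $f\in PW_\pi$, the sequence $\{\langle f,r_{n(k)}\rangle\}_k$ is the image of $\{\langle f,c_j\rangle\}_j$ under the transpose of $L$, an isomorphism of $\ell^2$. So $\{r_n\}$ is a frame. As $\{\langle f,u_{n(k)}\rangle\}_k=M\{f(j/2)\}_j$ lies in $\ell^2$, the series \eqref{expand} also converges in norm, which is \eqref{det}.

Now take $f(t)=e^{it\lambda}$ in \eqref{expand}. Its averages have modulus at most $1$, so \eqref{fubini} gives, for $|t|\le T$,
\begin{align*}
 E\Big|X(t)-\sum_{|n|\le N}\langle X,u_n\rangle r_n(t)\Big|^2
 &=\int\Big|\sum_{|n|>N}\hat u_n(-\lambda)r_n(t)\Big|^2dF(\lambda)\\
 &\le R_X(0)\Big(\sum_{|n|>N}|r_n|_T\Big)^2\longrightarrow0 .
\end{align*}
Finally, $E\sum_n|\langle X,u_n\rangle|\,|r_n|_T<\infty$ by \eqref{l1}. So almost surely the series converges absolutely and uniformly on every compact set. Its sum is continuous and agrees with $X$ at all rational points, hence everywhere.
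\end{proof}

Oversampling leaves freedom in the choice of the frame, and some choices fail.

\begin{proposition}\label{badframe}
Let $\omega=1$, $\delta=1/5<1/(\sqrt2\pi)$, $t_n=n/5$ and $u_n=u(\cdot-t_n)$, where $u=5\chi_{[-1/10,1/10]}$. There is a frame of $PW_\pi$ satisfying \eqref{det} for which the ASE of $X=X^{2/5}$ diverges in mean square at $t=0$.
\end{proposition}

\begin{proof}
Let $m(\lambda):=(\lambda-\pi)^{-2/5}\chi_{(\pi,2\pi)}(\lambda)$, and write $m=\sum_n\gamma_ne^{in\lambda/5}$ in $L^2[-5\pi,5\pi]$, with $\gamma\in\ell^2$. For $f\in PW_\pi$,
\[
 \sum_n\gamma_n\langle f,u_n\rangle=\frac1{2\pi}\int_{-\pi}^\pi\hat f\,\hat u\,m\,d\lambda=0 .
\]
So, with $r_n$ from Theorem \ref{over}, the functions $r_n+\gamma_n\sinc$ satisfy \eqref{det}. They have an upper frame bound because $\gamma\in\ell^2$. The lower bound follows from \eqref{det}, the Cauchy-Schwarz inequality and $\sum_n|\langle f,u_n\rangle|^2\le5\|f\|^2$.

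At $t=0$ the new partial sums differ from the old ones by $W_N:=\sum_{|n|\le N}\gamma_n\langle X,u_n\rangle$. The Ces\`aro means of $W_N$ are $\int\sigma_N\hat u\,dy$, where $\sigma_N$ are the Fej\'er means of $m$. The Fej\'er kernel of period $10\pi$ is nonnegative, and is at least $cN$ on $[-2/N,2/N]$. Hence $\sigma_N\ge cN\int_\pi^{\pi+1/N}m\ge cN^{2/5}$ on $(\pi-1/N,\pi)$. Since $\hat u\ge c$ on $[-\pi,\pi]$,
\[
 E\Big|\int\sigma_N\hat u\,dy\Big|^2\ge cN^{4/5}\int_{\pi-1/N}^\pi w^{-2/5}d\lambda\ge cN^{1/5}.
\]
Thus $\|W_N\|_E$ is unbounded.
\end{proof}

\section{Local averages taken at the Nyquist rate}\label{secnyq}

From now on $\omega=1$. In this section we assume $a+b<1/2$. This includes \eqref{condFK}, which implies $a+b<\sqrt2/\pi$. In the proofs we translate the time axis so that
\[
 a=b=d:=(a+b)/2<1/4 .
\]
We begin by showing that a restriction on the process is needed.

\begin{proposition}\label{counter}
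Let $a+b<1/2$, $1-2(a+b)<\kappa<1$ and $X=X^\kappa$. There are functions $v_n$ satisfying \eqref{condv} and a time $t_0$ such that $X(t_0)$ is not almost surely equal to any measurable function of $\{\langle X,v_n\rangle:n\in\mathbb Z\}$. In particular, no ASE converges to $X(t_0)$, either in mean square or almost surely.
\end{proposition}

\begin{proof}
Choose $0<\theta<d$ with $4\theta+\kappa>1$. Put $x_n:=n+\theta$ for $n\ge1$ and $x_n:=n-\theta$ for $n\le0$. Let $v$ be the uniform probability density on $[\theta-d,d-\theta]$, and let $v_n:=v(\cdot-x_n)$. Then \eqref{condv} holds, and $\hat v$ is even and positive on $[-\pi,\pi]$. Define
\[
 Z:=\int e^{i\lambda/2}\,\frac{w(\lambda)^{2\theta-1+\kappa}}{\hat v(\lambda)}\,dy(\lambda).
\]
This integral exists because $w^{4\theta-2+\kappa}$ is integrable. It is real because replacing $\lambda$ by $-\lambda$ conjugates the integrand. Since $1+e^{i\lambda}=w(\lambda)e^{i\lambda/2}$, we have for $n\ge1$
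\[
 E\big[\langle X,v_n\rangle \bar Z\big]=\int_{-\pi}^\pi e^{i(x_n-1/2)\lambda}w^{2\theta-1}d\lambda=\int_{-\pi}^\pi e^{in\lambda}(1+e^{i\lambda})^{2\theta-1}d\lambda=0 .
\]
For the last equality, expand $(1+re^{i\lambda})^{2\theta-1}$ in powers of $re^{i\lambda}$ and let $r\uparrow1$ by dominated convergence. The first integral also vanishes for $n\le0$, because $w$ is even and $x_n-\frac12=-(x_{1-n}-\frac12)$.

All these variables are jointly Gaussian, so $Z$ is independent of the family of averages. But $E[X(\frac12)\bar Z]=\int_{-\pi}^\pi w^{2\theta-1}/\hat v\,d\lambda>0$. Hence $X(\frac12)$ is not a function of that family.
\end{proof}

Take $a=b=1/5$ and $\kappa=2/5$. Then $R_X\in PW_\pi$, and \eqref{condFK} holds since $\sqrt2/5<1/\pi$. \emph{This disproves Theorems 4.2 and 4.3 of \cite{FK} as stated.}

The corrected theorem rests on a decay estimate for the reconstruction functions.

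\begin{lemma}\label{decay}
Assume \eqref{condv} with $a+b<1/2$. There is a unique sequence $\{s_n\}$ in $PW_\pi$ such that
\begin{equation}\label{detv}
 f=\sum_{n\in\mathbb Z}\langle f,v_n\rangle s_n,\qquad f\in PW_\pi,
\end{equation}
in norm, and hence uniformly on $\mathbb R$. It is a Riesz basis, and for all $T>0$ and $\alpha>2(a+b)$,
\begin{equation}\label{weight}
 \sum_{n\in\mathbb Z}(1+|n|)^{1-\alpha}|s_n|_T^2<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{kadec} with $\delta=d$ gives $|\langle f,v_n\rangle-f(n)|\le\sum_jp_j|f(n+j/2)|$. So $V:f\mapsto\{\langle f,v_n\rangle\}$ differs from the unitary map $f\mapsto\{f(n)\}$ by at most $q<1$ in norm, and is an isomorphism of $PW_\pi$ onto $\ell^2$. Therefore \eqref{detv} holds exactly when $Vs_n$ is the $n$-th unit vector for each $n$. These $s_n$ form a Riesz basis, and they are real on $\mathbb R$ by uniqueness.

Fix $\rho\in\mathbb Z+\frac12$ with $\rho\ge T+1$, and let $N\ge2\rho$. Let $h:=\sum_{|n|>N}\gamma_ns_n$, where the $\gamma_n$ are real and $\sum\gamma_n^2\le1$. Then $\|h\|\le C$. For $|n|\le N$ we have $\langle h,v_n\rangle=0$, so $h$ has a zero $x_n\in[n-d,n+d]$. We move these zeros to the integers by multiplying by
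\[
 Q(z):=\prod_{|n|\le N}\frac{z-n}{z-x_n}.
\]
By the Paley-Wiener theorem $hQ\in PW_\pi$, and the WSK theorem gives
\begin{equation}\label{hQ}
 h(z)Q(z)=\sum_{|k|>N}h(k)Q(k)\sinc(z-k),\qquad z\in\mathbb C .
\end{equation}
Let $|z|=\rho$ and $|k|>N$. Then $|\sinc(z-k)|\le C/|k|$, and comparing harmonic sums with logarithms yields
\begin{align*}
 |Q(z)|^{-1}&\le\prod_{|n|\le N}\Big(1+\frac d{|z-n|}\Big)\le CN^{2d},\\
 |Q(k)|&\le\prod_{|n|\le N}\Big(1-\frac d{|k-n|}\Big)^{-1}\le C\Big(\frac{|k|+N}{|k|-N}\Big)^{d}.
\end{align*}
Since $\sum_k|h(k)|^2=\|h\|^2\le C$, the Cauchy-Schwarz inequality in \eqref{hQ} gives
\[
 |h(z)|^2\le CN^{4d}\sum_{k>N}\frac1{k^2}\Big(\frac{k+N}{k-N}\Big)^{2d}
 \le CN^{4d-1}\int_1^\infty\Big(\frac{x+1}{x-1}\Big)^{2d}\frac{dx}{x^2}.
\]
The integral is finite. Taking the supremum over $\gamma$, for the real and imaginary parts separately, we get $\sum_{|n|>N}|s_n(z)|^2\le CN^{4d-1}$ on $|z|=\rho$. By Cauchy's formula, $|s_n|_T^2\le C\int_{|z|=\rho}|s_n(z)|^2|dz|$. Hence
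\begin{equation}\label{tail}
 \sum_{|n|>N}|s_n|_T^2\le CN^{2(a+b)-1},
\end{equation}
and \eqref{weight} follows by summing over dyadic blocks of indices.
\end{proof}

\begin{theorem}\label{nyq}
Assume \eqref{condv} with $a+b<1/2$, and let $\{s_n\}$ be as in Lemma \ref{decay}. Let $X$ be a wide sense stationary process band-limited to $[-\pi,\pi]$ such that
\begin{equation}\label{edge}
 \int_{[-\pi,\pi]}\frac{dF(\lambda)}{(\pi-|\lambda|)^{\beta}}<\infty\qquad\text{for some }\beta>2(a+b);
\end{equation}
in particular, $F$ has no mass at $\pm\pi$. Then
\[
 X(t)=\sum_{n\in\mathbb Z}\langle X,v_n\rangle s_n(t)
\]
uniformly on compact sets, both in mean square and for almost all sample functions.
\end{theorem}

\begin{proof}
Fix $T>0$ and $2(a+b)<\alpha<\min\{\beta,1\}$. Let $S_NX$ be the partial sum over $|n|\le N$, and put
\[
 D_K(X):=\sup_{N\ge K}|X-S_NX|_T,\qquad K\ge2T .
\]
Since $D_K(X)$ decreases in $K$, both assertions follow from $\|D_K(X)\|_E\to0$.

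Suppose first that $F$ is supported in $[-\pi+\varepsilon,\pi-\varepsilon]$, where $0<\varepsilon<\pi$. In this part, constants do not depend on $\varepsilon$, $N$ or $X$. Fix a Schwartz function $\phi$ with $\int\phi=1$ and $\supp\hat\phi\subset[-1,1]$, and let $\psi_N:=\chi_{[-N,N]}*\varepsilon\phi(\varepsilon\,\cdot)$. Then
\begin{equation}\label{cut}
 |\psi_N(x)-\chi_{[-N,N]}(x)|\le\int_{|s|\ge\varepsilon||x|-N|}|\phi(s)|\,ds\le\frac C{1+\varepsilon\big||x|-N\big|}.
\end{equation}
Almost surely $X\psi_N\in L^1\cap L^2$. By \eqref{fubini}, its Fourier transform, which is continuous, vanishes almost surely at all rational $\xi$ with $|\xi|>\pi$. So $X\psi_N\in PW_\pi$ almost surely, and \eqref{detv} gives
\[
 X-S_NX=(1-\psi_N)X+\sum_n\big\langle\big(\psi_N-\chi_{[-N,N]}(n)\big)X,v_n\big\rangle s_n .
\]
By \eqref{cut}, $|\psi_N-\chi_{[-N,N]}(n)|\le C/(1+\varepsilon||n|-N|)$ on $\supp v_n$. For $N\ge2T$, the Cauchy-Schwarz inequality therefore yields
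\[
 |X-S_NX|_T\le\frac{C|X|_T}{1+\varepsilon N}+CUA_N^{1/2},
\]
where
\[
 U^2:=\sum_n(1+|n|)^{1-\alpha}|s_n|_T^2\langle|X|,v_n\rangle^2,\qquad
 A_N:=\sum_n\frac{(1+|n|)^{\alpha-1}}{(1+\varepsilon||n|-N|)^2}.
\]
By \eqref{weight}, $EU^2\le CR_X(0)$. In $A_N$, the terms with $|n|\le1/\varepsilon$ contribute at most $C\varepsilon^{-\alpha}$, and the others at most $\varepsilon^{1-\alpha}\cdot C/\varepsilon$. Also $A_N\to0$ for fixed $\varepsilon$, by dominated convergence in the index $|n|-N$. Together with \eqref{sup}, this proves
\begin{equation}\label{piece}
 \|D_K(X)\|_E\le C\varepsilon^{-\alpha/2}R_X(0)^{1/2}\quad\text{and}\quad\lim_{K\to\infty}\|D_K(X)\|_E=0 .
\end{equation}

In general, put $\varepsilon_j:=2^{-j}\pi$ for $j\ge1$, and let $X_j$ be the part of the spectral integral of $X$ over $\varepsilon_j<\pi-|\lambda|\le2\varepsilon_j$. By \eqref{edge}, $R_{X_j}(0)\le C\varepsilon_j^\beta$. By \eqref{sup}, almost surely $X=\sum_jX_j$ uniformly on compact sets, so $D_K(X)\le\sum_jD_K(X_j)$. By \eqref{piece}, each $\|D_K(X_j)\|_E$ tends to $0$ as $K\to\infty$ and is at most $C\varepsilon_j^{(\beta-\alpha)/2}$. These bounds are summable, so $\|D_K(X)\|_E\to0$.
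\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{condv} with $a+b<1/2$, and let $X$ be wide sense stationary and band-limited to $[-\pi,\pi]$. The conclusions of Theorem \ref{nyq} hold in each of the following cases:
\begin{enumerate}
\item[(i)] $F$ has a bounded density in neighborhoods of $\pm\pi$;
\item[(ii)] $R_X\in PW_\pi$ and $a+b<1/4$;
\item[(iii)] $R_X\in PW_\pi$ and $v_n=v(\cdot-n)$ for a single function $v$.
\end{enumerate}
\end{corollary}

\begin{proof}
The integral in \eqref{edge} is finite for all $\beta<1$ in case (i). When $R_X\in PW_\pi$, it is finite for all $\beta<1/2$ by the Cauchy-Schwarz inequality. This settles (i) and (ii).

In case (iii), $\hat v$ is smooth and $\operatorname{Re}\hat v\ge\cos\pi d>0$ on $[-\pi,\pi]$. Thus $s_n=s(\cdot-n)$ with $\hat s=\chi_{[-\pi,\pi]}/\overline{\hat v}$, and integration by parts gives $s(t)=O(1/|t|)$. So \eqref{weight} holds for every $\alpha>0$, and the proof of Theorem \ref{nyq} applies with any $0<\alpha<\beta<1/2$.
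\end{proof}

For $X^\kappa$, the integral in \eqref{edge} is finite whenever $\beta<1-\kappa$. Proposition \ref{counter} therefore shows that Theorem \ref{nyq} fails for every $\beta<2(a+b)$, and that (ii) fails whenever $1/4<a+b<1/2$. We do not treat the two cases of equality. The threshold $d=1/8$ in (ii) agrees with the constant $1/(2p)$ of \cite[Theorem 2]{LS} for point samples at $p=4$.

\section{Error estimation}\label{secerr}

When the spectral density is bounded, mean square convergence has a very short proof, valid for any pair of dual frames and at either sampling rate.

\begin{proposition}\label{bounded}
Let $u_n$ be probability densities with $\sum_n|\langle f,u_n\rangle|^2\le B\|f\|^2$ on $PW_\pi$, and let $\{r_n\}$ be any frame of $PW_\pi$ satisfying \eqref{det}. If $X$ is wide sense stationary, band-limited to $[-\pi,\pi]$ and has a spectral density bounded by $G$, then
\[
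 E\Big|X(t)-\sum_{|n|\le N}\langle X,u_n\rangle r_n(t)\Big|^2\le2\pi BG\sum_{|n|>N}|r_n(t)|^2 .
\]
The right side tends to $0$ uniformly on compact sets.
\end{proposition}

\begin{proof}
Let $e_N(\lambda):=e^{it\lambda}-\sum_{|n|\le N}\hat u_n(-\lambda)r_n(t)$. By \eqref{fubini}, the left side is at most $G\int_{-\pi}^\pi|e_N|^2$. By \eqref{det}, for $f\in PW_\pi$,
\[
 \Big|\frac1{2\pi}\int_{-\pi}^\pi\hat fe_N\,d\lambda\Big|^2=\Big|\sum_{|n|>N}\langle f,u_n\rangle r_n(t)\Big|^2\le B\|f\|^2\sum_{|n|>N}|r_n(t)|^2 .
\]
Taking $\hat f=\overline{e_N}\chi_{[-\pi,\pi]}$ gives the bound. Since $r_n(t)=\langle r_n,\sinc(\cdot-t)\rangle$, the map $t\mapsto\{r_n(t)\}$ is continuous into $\ell^2$. Dini's theorem gives the last assertion.
\end{proof}

In particular, by \eqref{tail}, if $a+b<1/2$ and the spectral density is bounded, then the mean square truncation error at the Nyquist rate is $O(N^{2(a+b)-1})$, uniformly on compact sets.

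\end{document}
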